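# A short proof of consistency for kernel regression with a fractional Brownian regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the regression model of Sued, Torres and Tudor, in which the regressor is a fractional Brownian motion of index $H_1$ observed on $[0,1]$ and the errors are normalized increments of a Hermite process independent of it. For the usual kernels, a continuous regression function and a bandwidth $n^{-\alpha}$ with $0<\alpha<H_1$, we prove that the kernel estimator is consistent at $x$ on the event that the regressor visits $x$. The proof is a counting argument and uses no local time. This event is certain for $x=0$. For $x\neq0$ it is missing from the original statement, and we show that it cannot be enlarged. For Gaussian errors we also correct the normalization in the limit theorem, under an undersmoothing condition.

*2020 Mathematics Subject Classification.* 62G08, 60G22, 62G20.

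*Key words and phrases.* Kernel regression, fractional Brownian motion, Hermite process, long memory.

## 1. Introduction

This note concerns the estimation of the function $r$ in the model

$$Y_{i/n}=r(B_{i/n})+\varepsilon_{n,i},\qquad \varepsilon_{n,i}=n^{H_2}\big(X_{(i+1)/n}-X_{i/n}\big),\qquad 0\le i\le n-1, \tag{1.1}$$

from the pairs $(B_{i/n},Y_{i/n})$. The standing hypotheses are these:

- $B$ is a fractional Brownian motion with Hurst index $H_1\in(0,1)$.
- $X$ is a Hermite process of any order with index $H_2\in(\frac12,1)$, or a fractional Brownian motion with index $H_2\in(0,1)$.
- $B$ and $X$ are independent.

Given a kernel $K$ and a bandwidth $h=n^{-\alpha}$, the Nadaraya–Watson estimator is

$$\hat r_n(x)=\frac1{S_n}\sum_{i=0}^{n-1}K\Big(\frac{x-B_{i/n}}h\Big)Y_{i/n},\qquad S_n=\sum_{i=0}^{n-1}K\Big(\frac{x-B_{i/n}}h\Big). \tag{1.2}$$

We set $\hat r_n(x)=0$ if $S_n=0$.

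The model is due to Sued, Torres and Tudor [13]. Their main result (Theorems 3.13 and 3.15 there) states that $\hat r_n(x)\to r(x)$ in probability for every $x$, if $r$ is Hölder continuous of order $\gamma$ and

$$\alpha<\min\big(H_1/2,\ \gamma H_1,\ 4-4H_2\big). \tag{1.3}$$

This is for the Gaussian kernel. For the triangle, Epanechnikov and quartic kernels, $4-4H_2$ is replaced by $2-2H_2$. Their proof approximates sums by integrals and identifies the limits through the local time of $B$ and its regularity in space. For the Gaussian kernel it bounds the noise by bivariate Gaussian computations and an estimate from [4]. Araya [2] adapts this scheme to tempered Hermite errors, and Roa, Slaoui and Torres [10] adapt it to random sampling times.

The statement needs one correction. For $x\ne0$, the event

$$A_x=\{B_t=x\text{ for some }t\in[0,1]\}$$

has probability less than one, and outside it no estimator can recover $r(x)$ (Proposition 3.5). The argument of [13] divides by the local time at $x$, which vanishes outside $A_x$. The need to stay within the range of the path is familiar from Florens-Zmirou [6]; see also [10, Remark 2].

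We prove consistency on the whole of $A_x$, for all four kernels at once, assuming only that $0<\alpha<H_1$ and that $r$ is locally bounded and continuous at $x$ (Theorem 3.4). This contains the result of [13] as printed at $x=0$, and on the largest possible event at every other $x$. The constraints involving $\gamma$ and $H_2$ disappear, and $H_1/2$ becomes $H_1$.

The simplification comes from not looking for the limit of the normalized denominator. It is enough to know that $S_n\to\infty$. This holds because a Hölder path that reaches $x$ stays within $h/2$ of $x$ for many consecutive observations.

The remaining ideas are classical. Deducing consistency from small, localized weights goes back to Stone [12]; see Fan [5] for fixed designs with dependent errors. Linke and Borisov [8] and Linke [7] prove consistency of Nadaraya–Watson estimators without modelling the dependence of the design. Our variance bound is the splitting argument behind the Blum–Hanson theorem [3]. What we add is the observation that the count in Lemma 3.1 brings (1.1) within reach of these ideas.

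Section 2 lists the two facts about $B$ and $X$ needed for consistency, and Section 3 contains the proof. Section 4, on which that proof does not depend, treats Gaussian errors. There we show that the limit theorem [13, Theorem 4.3] is false as stated, and we prove a replacement.

## 2. Preliminaries: The Regressor and the Errors

A fractional Brownian motion of index $H$ is a centered Gaussian process with covariance $\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$. A Hermite process of index $H$ is a centered process, defined by a multiple Wiener–Itô integral, with the same covariance. We use only the following consequences.

- **Regularity of the regressor.** By Kolmogorov's criterion (see [9, Chapter 5]), $B$ has a version such that for each $\delta\in(0,H_1)$ there is a finite random variable $W_\delta$ with
$$|B_t-B_s|\le W_\delta|t-s|^\delta,\qquad s,t\in[0,1]. \tag{2.1}$$
We work with this version.

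- **Decorrelation of the errors.** The $\varepsilon_{n,i}$ are centered, and $\mathbf E[\varepsilon_{n,i}\varepsilon_{n,j}]=\rho(i-j)$, where
$$\rho(k)=\tfrac12\big(|k+1|^{2H_2}+|k-1|^{2H_2}-2|k|^{2H_2}\big).$$
The Cauchy–Schwarz inequality and Taylor's formula give
$$|\rho(k)|\le1,\qquad \rho(k)=O(|k|^{2H_2-2})\longrightarrow0\quad\text{as }|k|\to\infty. \tag{2.2}$$

## 3. The Consistency of the Estimator

From now on $x$ is fixed and $0<\alpha<H_1$. The function $r$ is Borel, bounded on bounded sets and continuous at $x$. The kernel is Borel and satisfies, for some constants $\kappa,C_K>0$,

$$\kappa\,\mathbf 1_{\{|u|\le1/2\}}\le K(u)\le C_K\,e^{-u^2/2},\qquad u\in\mathbb R. \tag{3.1}$$

The four kernels of [13] satisfy (3.1). They are $(2\pi)^{-1/2}e^{-u^2/2}$, $(1-|u|)_+$, $\frac34(1-u^2)_+$ and $\frac{15}{16}(1-u^2)_+^2$.

When $S_n>0$, put $w_i=K((x-B_{i/n})/h)/S_n$. These weights are functions of $B$, and

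$$0\le w_i\le C_K/S_n,\qquad \sum_iw_i=1. \tag{3.2}$$

As in [13], we write

$$\hat r_n(x)=\sum_iw_i\,r(B_{i/n})+\sum_iw_i\,\varepsilon_{n,i}=:T_1^{(n)}+T_2^{(n)}.$$

Both terms are controlled by one lemma.

**Lemma 3.1.** *Let $0<\beta<1-\alpha/H_1$. On $A_x$ we have $S_n\ge\kappa n^\beta$ for all large $n$. In particular, $S_n\to\infty$ on $A_x$.*

*Proof.* Fix a path and a time $\tau$ with $B_\tau=x$. Choose $\delta<H_1$ with $\delta(1-\beta)>\alpha$. The $\lceil n^\beta\rceil$ observation times closest to $\tau$ lie within $\lceil n^\beta\rceil/n\le2n^{\beta-1}$ of $\tau$. For large $n$, (2.1) shows that each of them satisfies

$$|B_{i/n}-x|\le 2W_\delta\,n^{-\delta(1-\beta)}\le h/2.$$

By (3.1), each contributes at least $\kappa$ to $S_n$. $\square$

### 3.1. The behavior of $T_1^{(n)}$

**Proposition 3.2.** *On $A_x$, $T_1^{(n)}\to r(x)$.*

*Proof.* Let $\omega(\eta)=\sup_{|y-x|\le\eta}|r(y)-r(x)|$ and $M=\sup_{t\le1}|r(B_t)-r(x)|<\infty$. The indices with $|B_{i/n}-x|\le h\log n$ have total weight at most $1$. By (3.1), every other index has weight at most $C_Ke^{-(\log n)^2/2}/S_n$. Hence

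$$|T_1^{(n)}-r(x)|\le\omega(h\log n)+\frac{MC_K\,n\,e^{-(\log n)^2/2}}{S_n}. \tag{3.3}$$

The first term tends to $0$ by continuity of $r$ at $x$, and the second by Lemma 3.1. $\square$

### 3.2. The behavior of $T_2^{(n)}$

Since $X$ is independent of $B$, conditionally on $B$ the term $T_2^{(n)}$ has mean zero and variance

$$\sigma_n^2=\sum_{i,j}w_iw_j\,\rho(i-j).$$

**Proposition 3.3.** *On $A_x$, $\sigma_n\to0$.*

*Proof.* Fix $m\ge1$ and separate the pairs with $|i-j|\le m$ from the others. By (2.2) and (3.2),

$$\sigma_n^2\le\frac{(2m+1)C_K}{S_n}+\sup_{|k|>m}|\rho(k)|.$$

Let $n\to\infty$, using Lemma 3.1, and then let $m\to\infty$. $\square$

**Theorem 3.4.** *Let $K$ satisfy (3.1), let $0<\alpha<H_1$, and let $r$ be Borel, locally bounded and continuous at $x$. Then $\hat r_n(x)\to r(x)$ in probability on $A_x$. That is, for every $\eta>0$,*

$$P\big(A_x\cap\{|\hat r_n(x)-r(x)|>\eta\}\big)\longrightarrow0.$$

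*For $x=0$ the event $A_x$ is certain.*

*Proof.* The event $A_x$ is determined by $B$. On it, for large $n$, Chebyshev's inequality gives

$$P\big(|\hat r_n(x)-r(x)|>\eta\,\big|\,B\big)\le\frac{(T_1^{(n)}-r(x))^2+\sigma_n^2}{\eta^2}.$$

The right side tends to $0$ by Propositions 3.2 and 3.3. Integrate over $A_x$ and apply bounded convergence to the left side. The last assertion holds because $B_0=0$. $\square$

This completes the proof of consistency. It used nothing about $B$ beyond (2.1), and nothing about the errors beyond their centering, (2.2) and their independence from $B$.

### 3.3. The role of the event $A_x$

**Proposition 3.5.** *Let $x\neq0$. Then $P(A_x^c)>0$. Moreover, for every event $F\subset A_x^c$ with $P(F)>0$, there are two bounded Lipschitz regression functions such that no sequence of estimators converges to $r(x)$ in probability on $F$ for both.*

*Proof.* By separability, some open ball of radius $|x|/2$ in $C[0,1]$ contains $B$ with positive probability. If $B'$ is an independent copy of $B$, it follows that $P(\|B-B'\|_\infty<|x|)>0$. Since $(B-B')/\sqrt2$ has the law of $B$, we get $P(\|B\|_\infty<|x|)>0$. Thus $P(A_x^c)>0$.

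The range of $B$ is compact. So for some $d>0$ the event $F_d=F\cap\{\inf_t|B_t-x|\ge d\}$ has positive probability. On $F_d$, the functions $r_0=0$ and $r_1(y)=(d-|y-x|)_+$ produce identical observations for every $n$. But $r_0(x)=0$ and $r_1(x)=d$. $\square$

The functions $r_0$ and $r_1$ are Hölder continuous of every order $\gamma\le1$. Theorems 3.13 and 3.15 of [13] therefore fail as printed at every $x\ne0$, and the event in Theorem 3.4 cannot be enlarged.

## 4. Asymptotic Normality for Gaussian Errors

We keep the assumptions of Section 3. As in [13, Section 4], we now suppose that $X$ is a fractional Brownian motion with $H_2\in(0,1)$. Given $B$, the term $T_2^{(n)}$ is then exactly $N(0,\sigma_n^2)$, so we only have to compare the bias with $\sigma_n$. The next bound is of the type known for linear unbiased estimators of a mean; compare Adenstedt [1].

**Lemma 4.1.** *There is $c=c(H_2)>0$ such that $\sigma_n\ge c\,n^{H_2-1}$ whenever $S_n>0$.*

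*Proof.* Write $H=H_2$. The spectral representation of fractional Brownian motion [11, Section 7.2] gives a constant $c_H>0$ such that, for every deterministic step function $f$ supported in $[0,1]$,

$$\mathbf E\Big(\int f\,dX\Big)^2=c_H\int_{\mathbb R}|\hat f(\xi)|^2|\xi|^{1-2H}d\xi,\qquad \hat f(\xi)=\int e^{-\mathrm it\xi}f(t)\,dt.$$

Freeze $B$ and take $f=n\sum_iw_i\mathbf 1_{[i/n,(i+1)/n)}$. Then $\int f(t)\,dt=1$, and the left side equals $n^{2-2H}\sigma_n^2$. Fix $\varphi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,1]$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$1=\Big(\int f\varphi\,dt\Big)^2\le\frac{n^{2-2H}\sigma_n^2}{4\pi^2c_H}\int_{\mathbb R}|\hat\varphi(\xi)|^2|\xi|^{2H-1}d\xi.$$

The last integral is finite and depends only on $H$ and $\varphi$. $\square$

**Theorem 4.2.** *Let $X$ be a fractional Brownian motion, let $K$ satisfy (3.1), and let $0<\alpha<H_1$.*

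*(i) On $\{S_n>0\}$, the conditional law of $(\hat r_n(x)-T_1^{(n)})/\sigma_n$ given $B$ is $N(0,1)$.*

*(ii) Suppose also that $r$ is Hölder continuous of order $\gamma$ and that $\alpha\gamma>1-H_2$. Then, under $P(\,\cdot\,|A_x)$,*

$$\frac{\hat r_n(x)-r(x)}{\sigma_n}\longrightarrow N(0,1)\quad\text{in law},$$

*where the ratio is set to $0$ if $S_n=0$.*

*Proof.* Part (i) was observed above, and Lemma 4.1 ensures that $\sigma_n>0$.

For (ii), note that $P(A_x)\ge P(|B_1|\ge|x|)/2>0$ by symmetry and continuity. On $A_x$, the bound (3.3) and Lemmas 3.1 and 4.1 give, path by path,

$$\mu_n:=\frac{T_1^{(n)}-r(x)}{\sigma_n}=O\big(n^{1-H_2-\alpha\gamma}(\log n)^\gamma\big)\longrightarrow0.$$

By (i), the conditional law of the ratio given $B$ is $N(\mu_n,1)$ for large $n$. Apply bounded convergence on $A_x$ to the conditional distribution functions. $\square$

The scale $\sigma_n$ can be computed from the observed regressor and $H_2$. The conditions in (ii) can be met exactly when $H_2+\gamma H_1>1$, and we do not claim that they are optimal.

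Theorem 4.3 of [13] asserts a nondegenerate normal limit for $(n^{\alpha-1}S_n)^{1/2}(\hat r_n(x)-r(x))$, while its proof normalizes the noise term by $S_n^{1/2}$. Neither factor works in general, even at $x=0$.

**Proposition 4.3.** *Let $x=0$, under the assumptions of this section.*

*(a) $(n^{\alpha-1}S_n)^{1/2}(\hat r_n(0)-r(0))\to0$ in probability.*

*(b) If $r=0$, $H_2>\frac12$ and $\alpha<H_1(2H_2-1)$, then $S_n^{1/2}|\hat r_n(0)|\to\infty$ in probability.*

*Proof.* (a) For $t>0$ the density of $B_t$ is at most $t^{-H_1}$. Hence

$$\mathbf E[n^{\alpha-1}S_n]\le C_K+\frac{\|K\|_{L^1}}n\sum_{i=1}^{n-1}(i/n)^{-H_1}\le C_K+\frac{\|K\|_{L^1}}{1-H_1}.$$

So $n^{\alpha-1}S_n$ is bounded in probability, and Theorem 3.4 gives the claim.

(b) Choose $\beta$ with $2-2H_2<\beta<1-\alpha/H_1$. By Lemmas 3.1 and 4.1, almost surely for large $n$,

$$S_n\sigma_n^2\ge\kappa c^2\,n^{\beta+2H_2-2}\longrightarrow\infty.$$

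Given $B$, the variable $S_n^{1/2}\hat r_n(0)$ is $N(0,S_n\sigma_n^2)$, and the claim follows. $\square$
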